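# Approximate Prediction Is NP-Hard for a Fixed Stick-Breaking Prior

Claude

*Autonomous unpublished manuscript*

Pólya urn sampling for a stick-breaking prior requires its prediction rule, whereas blocked Gibbs sampling does not. We show that neither route can be made efficient for all such priors and all data, unless NP ⊆ BPP. We construct one prior, with integer beta parameters of polynomial growth, for which it is NP-hard to approximate the probability of a new value to within 0.06. A second construction changes a sparse set of sticks in a Dirichlet process, keeps the parameters of the $k$th stick at most $k^\epsilon$, and makes this probability NP-hard to approximate within a small power of the sample size $n$. The first result persists under truncation at $n$ or more terms. It also extends to the univariate normal location mixture with fixed variance and a fixed normal base measure. There, for integer data between $1$ and $n^2$, it is NP-hard to approximate to within 0.03 the probability that the next observation is negative. The priors are specially constructed, and all bounds concern worst-case data.

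KEY WORDS: Blocked Gibbs sampler; Computational complexity; Generalized Dirichlet distribution; Pólya urn; Prediction rule; Three-partition problem.

## 1. INTRODUCTION

This article gives lower bounds for posterior computation under the stick-breaking priors of Ishwaran and James (2001). They proposed two samplers: one for priors with a known prediction rule, and the blocked Gibbs sampler for every finite stick-breaking prior. Two improvements suggest themselves. The first sampler might be extended to the whole class by computing the prediction rule numerically. The second might be supplemented with moves that make it converge in polynomial time throughout the class. We show that both are impossible unless NP ⊆ BPP.

There were grounds for hoping otherwise. Simple rules are scarce: Pitman (1996) showed that, among infinite independent stick-breaking schemes, only the Pitman–Yor weights are invariant under size-biased permutation (see also Porteous, Ihler, Smyth, and Welling 2006). However, prediction rules for other priors have been evaluated numerically by Lee, Quintana, Müller, and Trippa (2013) and Rodríguez and Quintana (2015). Samplers that work without a rule were given by Papaspiliopoulos and Roberts (2008) and De Blasi and Gil-Leyva (2023). Moreover, for finite Dirichlet weights with rational parameters, each predictive probability is an explicit multiple of a ratio of nonnegative permanents. It can therefore be approximated in randomized polynomial time (Jerrum, Sinclair, and Vigoda 2004). Our results show that this property is lost on passing from Dirichlet to generalized Dirichlet weights.

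The closest hardness results that we know are those of Dagum and Luby (1993) for Bayesian networks, Sontag and Roy (2011) for topic models, and Tosh and Dasgupta (2019) for topic models and Gaussian mixtures. In that work a hard instance is encoded in a network, a topic matrix, or multivariate data. Here the model is fixed, exchangeable, and univariate, and the instance is carried by the cluster frequencies alone. We borrow two ideas. One is replication of data to concentrate a posterior, as in Tosh and Dasgupta (2019). The other is the use of separators to enforce a three-partition, familiar from scheduling (Garey and Johnson 1979).

### 1.1 Priors and Prediction Rules

A $\mathcal P_\infty(\mathbf a,\mathbf b)$ prior is the law of

$$P=\sum_{k\ge1}p_k\delta_{Z_k},\qquad p_k=V_k\prod_{l<k}(1-V_l),$$

where the *sticks* $V_k\sim\mathrm{Beta}(a_k,b_k)$ and the atoms $Z_k\sim H$ are all independent, and $H$ is nonatomic. Its truncation $\mathcal P_N(\mathbf a,\mathbf b)$ sets $V_N=1$. Our priors have infinitely many uniform sticks, so their weights sum to one almost surely.

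Let $Y_1,Y_2,\ldots$ be iid from $P$, given $P$. We study

$$q=\mathbb P\{Y_{n+1}\notin\{Y_1,\ldots,Y_n\}\mid Y_1,\ldots,Y_n\},$$

the coefficient of $H$ in the prediction rule. It depends only on the frequencies $n_1,\ldots,n_J$ of the distinct values. Samples are written out in full, so polynomial time means polynomial in $n$. The prior is never part of the input. The inclusion NP ⊆ BPP, generally believed false, would give a randomized polynomial-time algorithm for every problem in NP.

### 1.2 Outline of the Text

Section 2 expresses prediction as a problem of placing clusters on sticks. Section 3 constructs the two priors. Section 4 treats normal mixtures and the blocked Gibbs sampler, and Section 5 discusses scope. Proofs are in the Appendix.

## 2. PREDICTION AS A PLACEMENT PROBLEM

### 2.1 Posterior Characterization

Call a group of tied observations a *block*. Write $n_j=Lx_j$, where $L$ is a positive integer, and call $x_j$ the *size* of block $j$. A *placement* is an injection $\kappa$ from the blocks to the positions $1,2,\ldots$. Let $y_k$ be the size of the block at position $k$, with $y_k=0$ if that position is empty, and put $R_k=\sum_{l\ge k}y_l$.

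The posterior probability of $\kappa$ is proportional to

$$\psi(\kappa)=\mathrm E\prod_j p_{\kappa(j)}^{n_j}=\prod_k\mathrm E\big[V_k^{Ly_k}(1-V_k)^{LR_{k+1}}\big].\tag{1}$$

The sum of (1) over $\kappa$ is the prior probability of the observed partition. Given $\kappa$ and the sample, the sticks are independent, with

$$V_k\sim\mathrm{Beta}(a_k+Ly_k,\ b_k+LR_{k+1}).\tag{2}$$

Thus $q$ is the posterior mean of $q(\kappa)$, the expected total weight of the empty positions under (2).

The following elementary upper bound serves as a benchmark.

**Proposition 1.** For any $\mathcal P_N(\mathbf a,\mathbf b)$ prior with $N<\infty$, the prediction rule can be computed exactly in $N\exp\{O(\sqrt n)\}$ arithmetic operations.

### 2.2 Three-Partitions and Gates

An instance of 3-PARTITION consists of $3d$ integers in $(t/4,t/2)$ with sum $dt$. It is *solvable* if they can be divided into triples with sum $t$. Deciding this is NP-complete even when the integers are written in unary (Garey and Johnson 1979, Theorem 4.4). We need a form in which the target depends only on the number of triples.

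**Lemma 1.** Given such an instance and an integer $m\ge\max(d,17t)$, one can construct in time polynomial in $m$ a list of $3m$ integers in $(3m/4,5m/4)$, with sum $3m^2$, that can be divided into triples with sum $3m$ if and only if the instance is solvable.

Our samples contain $3m$ blocks with these sizes, called *items*, and $m$ blocks of size $3m$, called *spares*. Our priors contain $m+1$ concentrated sticks, called *gates*. Consecutive gates are separated by a *gap* of three uniform sticks. The gates favor placements with total size $3m$ in every gap. This can always be achieved with one spare and two empty positions per gap. Achieving it without empty positions requires a solution of the instance.

To obtain a single prior, we include one such *stage* for each $m$ in

$$\mathcal M=\{8^{50^r}:r=0,1,2,\ldots\}.$$

Consecutive members are $m$ and $m^{50}$, so every instance fits a stage of polynomial size. We always choose $m$ above a sufficiently large constant. Asymptotic statements refer to $m\to\infty$ and are uniform over instances.

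## 3. LOWER BOUNDS FOR PÓLYA URNS

### 3.1 Constant Additive Error

For $m\in\mathcal M$, put

$$M=m^3,\qquad \eta=m^{-9},\qquad W=2M+\eta,\qquad \Lambda=m^{45},$$

$$T=M+6m^2+4m+2,\qquad \ell=M/2+6m+1.$$

Stage $m$ specifies the following sticks.

(a) For $i=0,\ldots,m$, position $m+4i+1$ is a gate with law $\mathrm{Beta}(2\Lambda,(r_i-2)\Lambda)$, where $r_i=T-2m-i(3m+2)$.

(b) For $i=1,\ldots,2M$, position $\ell+i$ has law $\mathrm{Beta}(\Lambda,(W-i)\Lambda)$. We call these positions the *plateau*, because their weights are nearly equal.

Every stick not specified by a stage is uniform. Stage $m$ lies in positions $(m,3m^3]$, and its parameters are integers at most $m^{49}$. Hence the stages are disjoint, $1\le a_k,b_k\le k^{49}$, and $(a_k,b_k)$ is computable in time polynomial in $\log k$. Denote this prior by $\mathcal P^*_\infty$ and its truncations by $\mathcal P^*_N$.

The sample associated with an instance has $L=m^{13}$. Its blocks are the items, the spares, $2m+1$ blocks of size two, and $M$ blocks of size one, called *units*. Thus $J=M+6m+1$ and $n=LT\le2m^{16}$.

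**Theorem 1.** For this sample, under $\mathcal P_N^*$ and uniformly in $n\le N\le\infty$,

$$q=\begin{cases}3/8+O(1/m)&\text{if the instance is solvable},\\[2pt] 1/2+O(1/m)&\text{otherwise.}\end{cases}$$

In particular, approximating $q$ to within $0.06$ on all samples is NP-hard under $\mathcal P^*_\infty$, and also under $\mathcal P^*_n$.

The plateau turns a small combinatorial difference into a large predictive one. Blocks placed on it draw mass toward one another, which creates two competing posterior modes. In one, all the units lie on the plateau. In the other, as few as possible do, and every earlier position is filled. The constant $\eta$ makes the second mode slightly better, provided that the gaps can be filled correctly.

### 3.2 A Sparse Perturbation of the Dirichlet Process

An urn sampler multiplies $q$ by a marginal likelihood before normalizing, so relative error matters even when $q$ is small. For relative error, much smaller parameters suffice. Recall that uniform sticks give the Dirichlet process with total mass one, for which $q=1/(n+1)$.

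**Theorem 2.** For every $\epsilon>0$ there are $\delta>0$ and a $\mathcal P_\infty(\mathbf a,\mathbf b)$ prior with the following properties.

(a) The parameters are integers, computable in time polynomial in $\log k$, with $1\le a_k,b_k\le k^\epsilon$.

(b) For every $k$, all but at most $k^\epsilon$ of the first $k$ sticks are uniform.

(c) It is NP-hard to distinguish samples with $q\le2/n$ from samples with $q\ge n^\delta/n$.

The construction, given in the Appendix, replaces the plateau by a single stick. When the instance is unsolvable, some blocks must pass this stick and leave it empty, and its weight then contributes to $q$.

## 4. LOWER BOUNDS FOR BLOCKED GIBBS SAMPLING

Fix variances $\sigma,A>0$ and consider the model used in Section 6 of Ishwaran and James (2001), with our prior:

$$(X_i\mid Y_i)\overset{\rm ind}\sim\mathrm N(Y_i,\sigma),\qquad (Y_i\mid P)\overset{\rm iid}\sim P,\qquad P\sim\mathcal P_N^*,\qquad H=\mathrm N(0,A).\tag{3}$$

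Write $Y_i=Z_{K_i}$. The blocked Gibbs sampler draws in turn from $(\mathbf Z\mid\mathbf K,\mathbf X)$, $(\mathbf K\mid\mathbf Z,\mathbf p,\mathbf X)$, and $(\mathbf p\mid\mathbf K)$.

**Theorem 3.** Consider (3) with data in $\{1,\ldots,n^2\}^n$.

(a) For $N=n$ or $N=\infty$, it is NP-hard to approximate $\mathbb P\{X_{n+1}<0\mid\mathbf X\}$ to within $0.03$. The same holds for $\mathrm E[P(-\infty,0)\mid\mathbf X]$.

(b) Let $N=n$ and fix $C>0$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm has, for all such data, an output law within total variation distance $1-n^{-C}$ of the posterior law of $\mathbf K$.

(c) Let $N=n$. There is $c>0$ such that, for infinitely many $n$, there are data and an initial distribution with the following property. At each of the first $\exp(cn^2)$ iterations of the blocked Gibbs sampler, the sampled value of $P(-\infty,0)$ has mean $1/4+o(1)$, whereas its posterior mean is $3/16+o(1)$.

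Part (c) requires no complexity assumption. Part (a) shows that the difficulty goes beyond label switching, because it concerns a bounded functional that ignores labels. It also applies to every algorithm. Unless NP ⊆ BPP, no polynomial-time combination of initialization, label swaps, split–merge moves, or tempering can estimate this functional on all data sets.

## 5. SCOPE OF THE BOUNDS

The reductions are polynomial. Under the exponential time hypothesis, therefore, there is $c>0$ such that the approximation problem for $\mathcal P_n^*$ in Theorem 1 cannot be solved in time $\exp(n^c)$. In that sense only the exponent $1/2$ in Proposition 1 can be improved. We have not optimized any exponent or the constant $0.06$.

The theorems rule out guarantees for the class as a whole. They assert no hardness for the Dirichlet, Pitman–Yor, or beta two-parameter processes. The data in Theorem 3 lie far in the tail of $H$, and we make no claim for bounded data.

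Some use of atypical samples is unavoidable in Theorem 1. The Good–Turing estimator of the unobserved mass has mean squared error $O(1/n)$ for every discrete $P$ (Rajaraman, Thangaraj, and Suresh 2017). By Jensen's inequality, it approximates $q$ at least as well on samples drawn from the prior itself.

## APPENDIX: PROOFS

Below, $c$ denotes a positive constant that may change from line to line.

### A.1 PROOFS OF PROPOSITION 1 AND LEMMA 1

For a multiset $S$ of frequencies with total $r$, let $\Phi_k(S)$ be the probability of a specified partition with these frequencies under the sticks $V_k,\ldots,V_N$. Put $\Phi_{N+1}(S)=1\{S=\emptyset\}$. Position $k$ is empty or holds one block, so

$$\Phi_k(S)=\mathrm E[(1-V_k)^r]\,\Phi_{k+1}(S)+\sum_{s\in S}\mathrm E[V_k^s(1-V_k)^{r-s}]\,\Phi_{k+1}(S\setminus\{s\}),$$

where the sum counts multiplicities. Predictive probabilities are ratios of values of $\Phi_1$. Every multiset needed is an integer partition of a number at most $n+1$, and there are $\exp\{O(\sqrt n)\}$ of these. This proves Proposition 1.

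For Lemma 1, replace each original integer $z$ by $m+3z-t$, and append $m-d$ copies of the triple $(m+2t,m+2t,m-4t)$. The range and the total are as required. Consider any triple with sum $3m$, and the deviations of its members from $m$. Those of the appended members sum to a multiple of $2t$. Those of the original members sum to less than $3t/2$ in absolute value. Both sums must therefore vanish. So the triple either has the appended form or consists of three original integers whose sum was $t$. ∎

### A.2 LEMMA ON BETA MOMENTS

Let $h(u)=-u\log u-(1-u)\log(1-u)$.

**Lemma 2.** Let $V\sim\mathrm{Beta}(a,b)$, with $a,b$ positive integers. For $0\le i\le r$ and $1\le r\le n$, put $u=i/r$ and $\mu=\mathrm E[V^i(1-V)^{r-i}]$.

(a) Both $\binom ri\mu$ and $e^{rh(u)}\mu$ lie between $(n+1)^{-(a+b)}$ and $1$.

(b) With $v=a/(a+b)$, we have $\mu=v^i(1-v)^{r-i}\exp\{O(n^2/\min(a,b))\}$.

(c) Suppose $s=a+b-2$ lies in $[1,n]$, and put $v=(a-1)/s$. Then $\log\{\binom ri\mu\}=-I+O(\log(n+1))$, where $I\ge\min(r,s)(u-v)^2$, and $I=0$ if $u=v$.

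*Proof.* In rising factorial notation, $\mu=a^{(i)}b^{(r-i)}/(a+b)^{(r)}$. We also use

$$e^{rh(u)}/(r+1)\le\binom ri\le e^{rh(u)}.\tag{A.1}$$

The upper bounds in (a) follow from $V^i(1-V)^{r-i}\le e^{-rh(u)}$. The lower bounds follow from $a^{(i)}b^{(r-i)}\ge i!(r-i)!$ and $(a+b)^{(r)}\le r!(r+1)^{a+b-1}$. Part (b) follows from $1\le z^{(j)}/z^j\le e^{j^2/z}$.

For (c), write

$$\binom ri\mu=\frac{s+1}{s+r+1}\binom ri\binom s{a-1}\Big/\binom{r+s}{i+a-1}.$$

By (A.1), the assertion holds with

$$I=(r+s)\,h\!\left(\frac{ru+sv}{r+s}\right)-rh(u)-sh(v).$$

Since $h''\le-4$, we have $I\ge2rs(u-v)^2/(r+s)\ge\min(r,s)(u-v)^2$. ∎

### A.3 PROOF OF THEOREM 1

Identify placements that differ only beyond position $\ell+2M$, and call each class an *arrangement*. Its weight is the sum of (1) over the class. There are at most $(\ell+2M+1)^J=\exp\{O(m^3\log m)\}$ arrangements.

Let $S$ be the set of blocks beyond position $\ell$, and let $x$ be their total size. Let $x^+$ be the total size beyond position $\ell+2M$. Since $J-\ell=M/2$, we have $x\ge|S|\ge M/2$.

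*Step 1: Weights.* Let $\mathrm{kl}(u,v)$ be the Kullback–Leibler divergence between Bernoulli laws, and write $k_i=m+4i+1$. With $g(x)=x\log(W/x)$, define the *cost*

$$\mathcal C=\sum_{i=0}^mR_{k_i}\,\mathrm{kl}\!\left(\frac{y_{k_i}}{R_{k_i}},\frac2{r_i}\right)+g(x)+\sum_{j\in S}x_j\log x_j+x^+\log\frac1\eta.$$

We claim that

$$\text{weight}\ \le\ \prod_j(x_j/T)^{Lx_j}\,\exp\{-L\mathcal C+O(m^3\log m)\},\tag{A.2}$$

and that a lower bound of the same form holds when $x^+=0$.

Apply Lemma 2(a) to the positions $k\le\ell$ other than this stage's gates. The first $m$ of them have parameters at most $m$, and the rest are uniform. Their factors in (1) are thus $\exp\{-LR_kh(y_k/R_k)\}$, with total logarithmic error $O(m^3\log m)$.

The gates and the plateau comprise $O(m^3)$ sticks, with parameters at least $\eta\Lambda=m^{36}$. By Lemma 2(b), replacing them by their means causes total logarithmic error $O(1/m)$. A gate then contributes $\exp\{-LR_kh(y_k/R_k)\}$ times the exponential of $-L$ times its term in $\mathcal C$. The plateau has $2M$ relative weights $1/W$ and remainder $\eta/W$, so it contributes $W^{-Lx}\eta^{Lx^+}$.

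Summing over the later positions gives a partition probability, which is at most one and equals one if $x^+=0$. This is the only place where $N$ enters. The claim now follows from the telescoping identity

$$\prod_{k\le\ell}e^{-R_kh(y_k/R_k)}=x^xT^{-T}\prod_{j\notin S}x_j^{x_j}.$$

*Step 2: Arrangements of low cost.* Call gate $i$ *satisfied* if $y_{k_i}/R_{k_i}=2/r_i$. At an unsatisfied gate these fractions differ by at least $1/(R_{k_i}r_i)$. By Pinsker's inequality, that gate costs at least $2/T^3\ge\eta$.

Let $z$ be the total size of the nonunits in $S$, and put $x'=\min(x,M)$. Then $x-x'\le z$. On $[M,T]$ we have $g'\ge\log(2M/T)-1\ge-0.4$. Therefore

$$g(x)+\sum_{j\in S}x_j\log x_j\ \ge\ g(x')-0.4z+z\log2\ \ge\ g(x')+z/4.$$

Put $c_0=g(M/2)$ and

$$\theta=g(M)-g(M/2)=\frac M2\log\Big(1+\frac\eta{2M}\Big)\in[\eta/5,\eta/4].$$

Since $\theta>0$ and $g''\le-1/M$ on $[M/2,M]$,

$$g(x')\ge c_0+\frac{(x'-M/2)(M-x')}{2M}.$$

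The last fraction is at least $1/5$ for integers strictly between $M/2$ and $M$. Consequently $\mathcal C<c_0+\eta$ requires that all gates be satisfied, that $x^+=0$, and that one of the following hold.

- *Type I:* $S$ consists of $M/2$ units. The cost is $c_0$.
- *Type II:* $S$ consists of all $M$ units. The cost is $c_0+\theta$.

*Step 3: Existence of the two types.* Put the blocks of size two in the first $m$ positions and at the gates. If each gap has total size $3m$, then $R_{k_i}=r_i$ and all gates are satisfied. There remain $M/2+m$ positions between the last gate and the plateau.

Type II always exists. Put one spare in each gap, the items in the remaining positions, and the units on the plateau. If the instance is solvable, type I also exists. Put the solution triples in the gaps, the spares and half of the units in the remaining positions, and the other units on the plateau.

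Conversely, take any arrangement of type I. Since $|S|=J-\ell$, every position up to $\ell$ is occupied. At most $5m$ blocks, each of size at most $3m$, precede a gate. Hence $R_{k_i}/r_i=1+O(1/m)$. The integer $y_{k_i}=2R_{k_i}/r_i$ must then equal two, so $R_{k_i}=r_i$.

Each gap therefore holds three blocks of total size $r_i-r_{i+1}-2=3m$. None is a spare. None has size one or two, since two items total less than $5m/2$. The gaps thus solve the instance.

By (A.2), and because $L\eta=m^4$, the posterior gives probability $1-O(e^{-cm^4})$ to type I if the instance is solvable, and to type II otherwise.

*Step 4: Prediction.* Fix a placement of either type, and use (2). At a gate, $\mathrm E(1-V_k)=R_{k+1}/R_k$ exactly. At any other $k\le\ell$ this holds up to a factor $1+O(m/(LM))$, because $R_{k+1}\ge M/2$. The expected mass beyond $\ell$ is thus $(x/T)\{1+O(m/L)\}$. The empty positions up to $\ell$ have total expected weight $O(m/L)$.

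On the plateau, the posterior means of $V_k$ and $1-V_k$ differ from their prior means by factors $1+O(n/m^{36})$. Each plateau position therefore receives an expected fraction $\{1+O(1/m)\}/W$ of the mass beyond $\ell$, and the remainder receives $O(\eta/W)$. Exactly $2M-x$ plateau positions are empty. By independence,

$$q(\kappa)=\frac xM\Big(1-\frac x{2M}\Big)+O(1/m).\tag{A.3}$$

The main term is $3/8$ for type I and $1/2$ for type II. Since $0.06<1/16$, the theorem follows from Lemma 1. ∎

### A.4 PROOF OF THEOREM 2

*Step 1: Construction.* Assume $\epsilon\le1/2$ and fix an integer $\gamma\ge32/\epsilon$. Constants may depend on $\gamma$. In this proof only, put

$$F=m^\gamma,\quad D=4m^6,\quad \Lambda=m^{28},\quad L=m^{30},$$

$$T=m^3+6m^2+m+1,\quad r_i=T-i(3m+1).$$

For each $m\in\mathcal M$ and $i=0,\ldots,m$, position $F+4i+1$ is a gate with law $\mathrm{Beta}(1+\Lambda,1+(r_i-1)\Lambda)$. Position $\tau=F+5m+3$ has law $\mathrm{Beta}(1+m^3,1+\Lambda)$. All other sticks are uniform.

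Stage $m$ has $m+2$ nonuniform sticks, all beyond position $m^\gamma$, with parameters at most $m^{32}$. This gives (a) and (b). The earlier stages together have at most $m$ nonuniform sticks, with parameters at most $m$.

The sample consists of the items, the spares, $m+1$ units, one block of size $m^3$, and $F$ *fillers* of size $D$. The nonfillers have total size $T\le2m^3$. There are $J=\tau-1$ blocks, and $n=L(FD+T)\le5m^{\gamma+36}$.

*Step 2: Comparison with the Dirichlet process.* Let $\omega$ be the last occupied position. If all sticks were uniform, (1) would give the posterior

$$\pi_0(\kappa)=\prod_jn_j\prod_{k\le\omega}(LR_k+1)^{-1}.\tag{A.4}$$

Summing over runs of empty positions shows that (A.4) is normalized and puts the blocks in size-biased order. Given that order, the $J$ runs have independent geometric lengths, with ratios at most $1/(L+1)\le1/3$. Each length $G$ has $\mathrm E\,2^G\le2$, so

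$$\pi_0\{\omega=k\}\le4^J2^{-k}.\tag{A.5}$$

Under our prior, the posterior is proportional to $\nu(\kappa)=\pi_0(\kappa)\prod_k\rho_k$. Here the product is over nonuniform sticks with $k\le\omega$, and

$$\rho_k=(LR_k+1)\binom{LR_k}{Ly_k}\mathrm E\big[V_k^{Ly_k}(1-V_k)^{LR_{k+1}}\big]\le n+1.$$

The next stage lies beyond $F^{50}$. By (A.5) and property (b),

$$\nu\{\omega>F^{50}\}\le\sum_{k>F^{50}}4^J2^{-k}(n+1)^{\sqrt k}\le e^{-m^4}.\tag{A.6}$$

For all other placements there are only $O(m)$ factors $\rho_k$.

*Step 3: The gates must be satisfied.* Every gate has $R_k>0$, because its position is less than $J$. Call gate $i$, at position $k$, satisfied if $y_k/R_k=1/r_i$. Otherwise,

$$|y_k/R_k-1/r_i|\ge1/(2Dr_i^2)\ge cm^{-12}.$$

Indeed, integrality gives this if $R_k<2Dr_i$, and $y_k/R_k\le1/(2r_i)$ if $R_k\ge2Dr_i$. Lemma 2(c) now gives $\rho_k\le e^{-cm^4}$ at an unsatisfied gate and $\rho_k\ge n^{-O(1)}$ at a satisfied one.

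Suppose all gates are satisfied. A gate holding a nonfiller has $R_k\le m^3T<D$, so no filler follows it. A gate holding a filler has $R_k=Dr_i$. Any adjacent gate then has tail sum at least $D(r_i-4)\ge D$, and so it too holds a filler. The two tail sums would differ by $D(3m+1)$, whereas four positions hold at most $4D$. Thus no gate holds a filler.

It follows that $R_k\le T<2r_i$ at each gate, so $y_k=1$ and $R_k=r_i$. The fillers occupy exactly the first $F$ positions, and each gap has total size $3m$. If position $\tau$ is occupied, then $y_\tau/R_\tau\ge1/T$, while its prior mode is at most $m^{-25}$. Lemma 2(c) again gives $\rho_\tau\le e^{-cm^4}$.

Hence, apart from $\nu$-mass $O(e^{-cm^4})$, every placement belongs to one of the sets

$$E_1=\{\text{all gates satisfied},\ R_\tau=0\},\qquad E_2=\{\text{all gates satisfied},\ y_\tau=0,\ R_\tau>0\}.$$

*Step 4: Comparing $E_1$ and $E_2$.* In $E_1$, the $J$ blocks fill the first $J$ positions. Each gap holds three blocks of total size $3m$, which must be items. So $E_1$ is empty if the instance is unsolvable. Conversely, a solution yields a placement in $E_1$, with the spares and the block of size $m^3$ following the last gate.

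The set $E_2$ is never empty. Put a spare in each gap, and place the items and the block of size $m^3$ consecutively after the last gate, skipping $\tau$.

For either construction, sum (A.4) over the orders of the fillers. Since $LT+1\le LD$, the result is at least

$$(n+1)^{-O(m)}\prod_{i=1}^F\frac{iLD}{iLD+LT+1}\ \ge\ \frac{(n+1)^{-O(m)}}{F+1}.$$

By Lemma 2(a), the earlier stages contribute a factor at least $\exp\{-O(m^2\log m)\}$. On $E_2$,

$$\rho_\tau=(LR_\tau+1)\prod_{i=0}^{m^3}\frac{1+\Lambda+i}{1+\Lambda+i+LR_\tau},$$

and every fraction lies between $1/(n+1)$ and $1/2$. Together with (A.6), these bounds give

$$e^{-O(m^3\log m)}\le\nu(E_2)\le e^{-cm^3},$$

and $\nu(E_1)\ge e^{-O(m^2\log m)}$ in the solvable case. The posterior therefore gives probability $1-O(e^{-cm^3})$ to $E_1$ if the instance is solvable, and to $E_2$ otherwise.

*Step 5: Prediction.* Fix a placement in $E_1\cup E_2$ and a position $k\le\tau$ with $R_k>0$. Separating the uniform sticks, the earlier stages, and the gates gives

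$$\sum_{l<k}\frac{a_l+b_l}{LR_{l+1}}=O\Big(\frac{\log F+m^2+m\Lambda}L\Big)=o(1).$$

Here we used $R_{l+1}=(F-l)D+T$ for $l\le F$. By (2), the expected mass at or beyond $k$ is $\{1+o(1)\}LR_k/n$.

On $E_1$, take $k=J$, a uniform stick. A mean fraction $1/(2+LR_J)$ passes it, so $q(\kappa)=\{1+o(1)\}/n$. On $E_2$, the empty position $\tau$ alone has expected weight

$$\{1+o(1)\}\frac{LR_\tau}n\cdot\frac{1+m^3}{2+m^3+\Lambda+LR_\tau}=\{1+o(1)\}\frac{m^3}n.$$

The exceptional posterior probability is $o(1/n)$. This proves (c) with $\delta=2/(\gamma+36)$. ∎

### A.5 PROOF OF THEOREM 3

Return to the notation of Section 3.1. For each block $j$, take $Lx_j$ observations equal to $jn$. Let $\Pi_0$ be the partition into equal observations, and $\Pi$ the partition induced by $\mathbf K$. Constants may depend on $\sigma$ and $A$.

*Step 1: The posterior identifies $\Pi_0$.* Integrating out the atoms shows that the likelihood of $\Pi$ is proportional to

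$$e^{-n^2Q(\Pi)/2}\prod_{B\in\Pi}(1+|B|A/\sigma)^{-1/2},$$

where

$$Q(\Pi)=\sum_{B\in\Pi}\min_{\mu}\Big\{\frac1\sigma\sum_{i\in B}(X_i/n-\mu)^2+\frac{\mu^2}A\Big\}.$$

Clearly $Q(\Pi_0)\le Q_0:=\sum_{j\le J}j^2/A$.

Suppose $\Pi\ne\Pi_0$ and $Q(\Pi)\le Q_0+1$. For each $j$, choose a cluster $B_j$ whose minimizing center is closest to $j$, at distance $d_j$. At least $L$ observations have $X_i/n=j$, so $d_j^2\le\sigma(Q_0+1)/L=O(m^{-4})$. Thus $d_j<1/4$, and the clusters $B_j$ are distinct.

Since $\Pi\ne\Pi_0$, some observation with $X_i/n=j$ lies outside $B_j$. If it lies in another $B_{j'}$, it contributes at least $1/(4\sigma)$ to $Q(\Pi)$. Otherwise it and the center of its cluster together contribute at least $j^2/(\sigma+A)$. In both cases,

$$\begin{aligned}Q(\Pi)&\ge\sum_j\Big\{\frac{(L-1)d_j^2}\sigma+\frac{(j-d_j)^2}A\Big\}+\frac1{4(\sigma+A)}\\&\ge\sum_j\frac{j^2}{A+\sigma/(L-1)}+\frac1{4(\sigma+A)}.\end{aligned}$$

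The last sum is $Q_0-O(J^3/L)=Q_0-o(1)$. Hence every $\Pi\ne\Pi_0$ has $Q(\Pi)\ge Q(\Pi_0)+c$.

The lower bound in (A.2) for type II shows that $\Pi_0$ has prior probability at least $\exp\{-O(n\log n)\}$. The product over $B$ in the likelihood lies between $\exp\{-O(n\log n)\}$ and one. Therefore

$$\mathbb P\{\Pi\ne\Pi_0\mid\mathbf X\}\le e^{-cn^2}.$$

*Step 2: Parts (a) and (b).* Given $\Pi=\Pi_0$, the placement and the sticks have the law (1)–(2). Independently of the sticks, the empty atoms have law $H$, and the atom of each block is normal with mean at least $n/2$ and variance at most $\sigma$. Both quantities in (a) thus equal $q/2+o(1)$. By Theorem 1, this is $3/16+o(1)$ for a solvable instance and $1/4+o(1)$ otherwise. Since $0.03<1/32$, part (a) follows.

For a solvable instance, $\mathbf K$ induces $\Pi_0$ and a placement of type I with posterior probability $1-O(e^{-cm^4})$. An algorithm as in (b) would produce such a vector with probability at least $n^{-C}/2$. Its gaps display a solution, which can be checked. Polynomially many repetitions would then decide 3-PARTITION with one-sided error, proving (b).

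*Step 3: Part (c).* Take all items equal to $m$, so that the instance is solvable. Start $\mathbf K$ at a placement $\kappa$ of type II, with $\mathbf p$ drawn from (2). We bound the probability that one iteration changes $\mathbf K$.

Except with probability $e^{-cn^2}$, all empty atoms are drawn within $n/4$ of zero, and the atom of each block $j$ is drawn within $n/4$ of $jn$. For the latter, note that shrinkage moves the mean by only $O(nJ/L)=o(n)$. On this event, an observation in block $j$ changes its label with probability at most $e^{-n^2/(4\sigma)}/p_{\kappa(j)}$.

Under (2), $\mathrm E[1/p_{\kappa(j)}]$ is a product of at most $3m^3$ inverse beta moments. Each is at most $m^{50}$, because the relevant parameter is at least two and the two parameters sum to at most $m^{50}$. A union bound shows that $\mathbf K$ changes with probability at most $e^{-c'n^2}$ for some $c'>0$.

For $\exp(c'n^2/2)$ iterations, the sampler can therefore be coupled, with probability $1-o(1)$, to one that holds $\mathbf K$ fixed. By (A.3), the draws of $P(-\infty,0)$ from that sampler have mean $q(\kappa)/2+o(1)=1/4+o(1)$. The posterior mean is $3/16+o(1)$ by Step 2. ∎
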